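# Tempered Modes and a Sharp Noise Threshold for Langevin-Corrected Flow Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) for flow models needs stochastic rollouts that have the same law as the deterministic sampler used at inference. LC-GRPO builds its rollouts by following every Euler step with one Langevin step, whose noise level $\eta$ does not shrink with the time step. We ask what this sampler converges to when the velocity is exact and the grid is refined. At fixed $\eta$, it need not converge to the data. For every finitely supported distribution, the weights $w_j$ are replaced by weights proportional to $w_j^{1-\eta^2/4}$, whatever the dimension and the positions of the atoms. No constant rescaling of the noise is correct for both discrete and Gaussian data. We then determine how fast $\eta$ must decrease. In fixed dimension, the worst-case total variation error of $n$ steps across a fixed range of noise scales is of exact order $\min\{1,\eta^2+\sqrt n\,\eta^5\}$. The critical noise level is therefore $n^{-1/10}$. The upper bound needs no smoothness, log-concavity or mixing assumption on the data.

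## 1 Introduction

Flow models generate samples by integrating an ordinary differential equation (ODE) from noise to data (Liu et al., 2022). Policy-gradient methods for these models need random transitions with known likelihoods, so they train on a stochastic sampler and deploy the ODE (Liu et al., 2025). LC-GRPO (Guo et al., 2026) narrows the gap between the two by alternating Euler steps with Langevin steps. Its rationale is that Langevin dynamics preserves the marginal at each time.

However, a discrete Langevin step preserves that marginal only approximately. Guo et al. analyze a single transition with a small Langevin step. Their algorithm takes many transitions, with $\eta$ between $0.6$ and $0.9$ and a Langevin step size that does not scale with the grid spacing. A finer grid therefore reduces the Euler error while adding more biased Langevin steps. This raises a question: *what does the rollout converge to, and how much noise can it carry while still matching the ODE?*

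Two effects govern the answer. First, the Langevin step inflates the variance around each mode. This changes the rates of rare jumps between modes, and the change survives the final denoising step. Second, the leading bias of a Langevin step is a gradient and does not accumulate, but the next term is not a gradient. On finely textured data it transports mass steadily in one direction.

Our contributions are the following:

1. We identify the limit at fixed noise level for every finitely supported distribution, and show that rescaling the noise cannot restore consistency in general (Theorems 1, 3).
2. We prove an error bound for arbitrary data in which the accumulated term is only $\sqrt n\,\eta^5$ (Theorems 2, 4).
3. We prove a matching lower bound, so the threshold $\eta\asymp n^{-1/10}$ is sharp (Theorem 5).

## 2 Related Work

We discuss rollout samplers first, and then the error analysis of discretized Langevin dynamics.

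**Stochastic Rollouts and Correctors.** Langevin steps of size proportional to the noise variance go back to Song & Ermon (2019), who observed in an experiment that annealing recovers mixture weights. Song et al. (2021) combined such steps with a predictor. Jolicoeur-Martineau et al. (2021) and Wang & Yu (2025) noticed that discrete stochastic samplers carry excess variance, and adjusted the coefficients to remove it. Theorem 1 identifies the effect of this excess on mode weights. Its proof uses the hierarchy of time scales familiar from metastability (Freidlin & Wentzell, 2012). Here the weights enter only through the prefactors of the jump rates, so exponential asymptotics do not suffice.

**Error Bounds without Mixing.** For $n$ Langevin steps of size $a$ on a smooth target, Girsanov's theorem gives a total variation error of order $\sqrt{na^2}$ (Dalalyan, 2017). Mou et al. (2022) improve this to $\sqrt{na^3}$ under further smoothness. Jain & Zhang (2025) obtain the latter order for arbitrary data, with a sampler that alternates ODE and noising steps. We obtain $a+\sqrt{na^5}$. Like them, and like Altschuler & Chewi (2024), we use the injected noise to convert local Wasserstein errors into relative entropy.

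**Bias of the Langevin Step.** Modified invariant measures are a classical tool (Talay & Tubaro, 1990; Debussche & Faou, 2012), usually combined with ergodicity. Pedrotti & Whalley (2026) and Chen et al. (2026) exploit cancellation at stationarity for strongly log-concave targets, and the latter use oscillatory targets for lower bounds. Katsoulakis et al. (2014) measure the irreversibility that discretization introduces. Our starting point is the explicit gradient formula of Guo et al. (2026) for the leading bias.

## 3 Preliminaries

**Flow Matching.** Let $X\sim\mu$ on $\mathbb R^d$ and $x_t=(1-t)X+t\xi$, with $\xi$ an independent standard Gaussian. We use the variables $y=x_t/(1-t)$ and $\sigma=t/(1-t)$. The marginal, score and denoiser are
$$\pi_\sigma=\mu*\mathcal N(0,\sigma^2I),\qquad s_\sigma=\nabla\log\pi_\sigma,\qquad D_\sigma(y)=\mathbb E[X\mid X+\sigma\xi=y]=y+\sigma^2s_\sigma(y).$$
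The inference ODE is $dy/d\sigma=-\sigma s_\sigma(y)$, and its marginals are $\pi_\sigma$.

**Langevin-Corrected Sampling.** For a decreasing grid $(t_i)$, put $h_i=1-\sigma_{i+1}/\sigma_i$ and $a=\eta^2/2$. With the exact velocity, one transition of Algorithm 1 of Guo et al. is
$$Y_i'=Y_i+h_i\big(D_{\sigma_i}(Y_i)-Y_i\big),\tag{1}$$
$$Y_{i+1}=Y_i'+a\big(D_{\sigma_{i+1}}(Y_i')-Y_i'\big)+\eta\,\sigma_{i+1}z_i,\qquad z_i\sim\mathcal N(0,I).\tag{2}$$
The *full sampler* uses a grid $1=t_0>\dots>t_N=0$. Its first Euler step gives $Y_0'\sim\mathcal N(\mathbb EX,\sigma_1^2I)$. Its last step omits the correction and outputs $D_{\sigma_{N-1}}(Y_{N-1})$.

## 4 Main Results

We first hold the noise level fixed, and then let it depend on the number of steps. Formal statements and proofs are in Appx. A.

**Fixed Noise Tempers the Modes.** Near an isolated atom, Eq. 2 is a linear autoregression. Its stationary variance is $\sigma^2/\beta$, where $\beta=1-\eta^2/4$. Between two atoms at distance $\ell$, the denoiser switches at a hyperplane displaced from the midpoint by $\sigma^2\log(w_k/w_j)/\ell$. This displacement balances the two crossing rates when the variance is $\sigma^2$, and it is too small when the variance is $\sigma^2/\beta$.

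**Theorem 1 (Informal).** *Let $\mu=\sum_jw_j\delta_{c_j}$ have finite support, and fix $0<\eta\le\sqrt2$. As the grid is refined, the output of the full sampler converges in law to*
$$\frac{\sum_jw_j^{\,1-\eta^2/4}\,\delta_{c_j}}{\sum_jw_j^{\,1-\eta^2/4}}.$$

For example, take two atoms and $\eta=0.9$. An outcome that the ODE produces with probability $1\%$ appears in about $2.5\%$ of limiting rollouts. A gap between training and evaluation rewards thus remains even with a perfect model.

**Rescaling the Noise.** Suppose Eq. 2 uses a noise amplitude $b$ chosen independently of $a$. Theorem 3 shows that unequal atomic weights are recovered only if $b^2=2a-a^2$, whereas Gaussian data are recovered only if $b^2=2a$. No fixed pair $(a,b)$ satisfies both conditions.

**The Critical Noise Level.** Fix the dimension and two noise scales. Start from the exact marginal at the larger scale and take $n$ transitions to the smaller one. Let $\mathrm{Gap}$ be the supremum, over data distributions, of the total variation distance between the rollout and the ODE marginal. We assume $h_i\le\eta^2\le1$. This covers the usual reverse SDE scaling $\eta^2\approx2h_i$ and all stronger noise up to $\eta=1$.

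**Theorem 2 (Informal).** *For every such grid,*
$$\mathrm{Gap}\asymp\min\{1,\ \eta^2+\sqrt n\,\eta^5\}.$$
*In particular, the gap vanishes if and only if $\eta=o(n^{-1/10})$.*

The table compares this with the orders from Sec. 2, evaluated at step size $a\asymp\eta^2$.

| Analysis | Accumulated error | Admissible $\eta$ | Total noise $n\eta^2$ |
|---|---|---|---|
| Girsanov | $\sqrt n\,\eta^2$ | $o(n^{-1/4})$ | $o(n^{1/2})$ |
| Mou et al.; Jain & Zhang | $\sqrt n\,\eta^3$ | $o(n^{-1/6})$ | $o(n^{2/3})$ |
| Theorem 2 (sharp) | $\sqrt n\,\eta^5$ | $o(n^{-1/10})$ | $o(n^{4/5})$ |

The worst-case data are a wide Gaussian, with width depending on $n$ and $\eta$, multiplied by an asymmetric periodic texture. On these data the rollout drifts by order $\eta^6$ per step and diffuses by order $\eta$ per step. The ratio of total drift to total diffusion is $\sqrt n\,\eta^5$.

## 5 Conclusion

At a fixed noise level, Langevin-corrected rollouts converge to a tempered version of discrete data. They match the ODE uniformly over data distributions exactly when $\eta=o(n^{-1/10})$, which still allows far more total noise than the reverse SDE injects. Our results assume the exact velocity. Theorem 1 gives no rate, so it does not quantify the effect at the six to ten steps used in practice. We do not claim that the dimension dependence in Theorem 4 is optimal.

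## A Theoretical Analysis

The letters $c,C$ denote positive constants that may change from line to line. Auxiliary notation is local to each subsection.

**Assumption 1.** The grids $1=t_0>\dots>t_N=0$ satisfy $\max_i(t_i-t_{i+1})\le N^{-1/2}$. The parameters $a\in(0,1]$ and $b>0$ are fixed, and the noise in Eq. 2 is $b\,\sigma_{i+1}z_i$.

LC-GRPO is the case $a=\eta^2/2$, $b=\eta$.

**Theorem 3 (Tempered Limit).** *Let Assumption 1 hold and put $\beta=a(2-a)/b^2$. As $N\to\infty$, the output of the full sampler has the following limit in law.*

*(i) If $\mu=\sum_jw_j\delta_{c_j}$ has finitely many distinct atoms with $w_j>0$, the limit is $\sum_j\nu_j\delta_{c_j}$, where $\nu_j=w_j^\beta/\sum_kw_k^\beta$.*

*(ii) If $\mu=\mathcal N(0,I)$, the limit is $\mathcal N(0,\frac{b^2}{2a}I)$.*

**Assumption 2.** The law $\mu$ has a finite second moment, $\infty>\sigma_0\ge\dots\ge\sigma_n>0$, and $h_i\le\eta^2\le1$. The chain follows Eqs. 1–2 with $a=\eta^2/2$ and $Y_0\sim\pi_{\sigma_0}$.

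**Theorem 4 (Upper Bound for Arbitrary Data).** *Let Assumption 2 hold and put $H=\sum_ih_i\le\log(\sigma_0/\sigma_n)$. For a universal constant $C$,*
$$\mathrm{TV}(\mathrm{law}(Y_n),\pi_{\sigma_n})\le C\big[\eta^2d^2(1+H)+\sqrt n\,(\eta^2d)^{5/2}\big].$$

**Theorem 5 (Matching Lower Bound).** *Fix the endpoints $\sigma_0>\sigma_n>0$. There is $c>0$, depending only on them, such that for every $d$ and every $n$, $\eta$ and grid allowed by Assumption 2, some $\mu$ satisfies*
$$\mathrm{TV}(\mathrm{law}(Y_n),\pi_{\sigma_n})\ge c\min\{1,\eta^2+\sqrt n\,\eta^5\}.$$

Theorem 4 also covers the full sampler. Take a geometric grid from $\sigma_1=N$ to $\sigma_{N-1}=1/N$, and $\eta=N^{-\gamma}$ with $1/10<\gamma<1/2$. By convexity, $\mathrm{KL}(\pi_{\sigma_1}\|\mathrm{law}(Y_0'))\le\mathbb E|X|^2/(2N^2)$. The first correction is a transition with $h=0$. The last step maps $\pi_{1/N}$ to within $\sqrt d/N$ of $\mu$ in $W_2$. Hence the output converges in law to $\mu$.

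### A.1 Proof of Theorem 3

In part (i) we may assume there are at least two atoms. Constants may depend on $\mu,a,b$. Put
$$\lambda=1-a,\qquad\Phi(y)=\min_j|y-c_j|^2,\qquad\omega_j(y)\propto w_je^{-|y-c_j|^2/2\sigma^2},\quad\textstyle\sum_j\omega_j=1.$$
Then $D_\sigma=\sum_j\omega_jc_j$ and $\beta=(1-\lambda^2)/b^2$. Given $\ell>0$, write $j\sim k$ if $c_j$ and $c_k$ are joined by a chain of atoms with all gaps smaller than $\ell$. Let
$$\kappa_\ell(\sigma)=\mathbb P\big(\mathcal N(0,\sigma^2/\beta)>\ell/2\big).$$

*Proof of (i).* Let $L=\log N$, and let $J_i$ maximize $\omega_j(Y_i)$ at scale $\sigma_i$.

We first check that Lemma 1 below applies. Outside an event of probability $O(N^{-10})$, every standard Gaussian vector drawn by the sampler has norm at most $L^{2/3}$. Let $\sigma_ir_i$ be the distance from $Y_i$ to the convex hull of the atoms. Eqs. 1–2 give $r_{i+1}\le\lambda r_i+b|z_i|$. Hence $|Y_i|\le CL$ whenever $\sigma_i\le1$.

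Fix $n$ with $\sigma=\sigma_n\in[1/L,L^{-1/4}]$, and consider step $n$ together with the preceding $\lceil L^7\rceil$ steps. There, $h_i$ and $|\sigma_i-\sigma|$ are at most $N^{-1/2}L^C$. The derivatives of $D_\sigma(y)$ and $\log\omega_j(y)$ in $(y,\sigma)$ are at most $L^C$. So the hypotheses of Lemma 1 hold, conditionally on the start of this window. If a Gaussian vector exceeds $L^{2/3}$, we continue from that step with $e_i=0$ and exact maximizers as labels, which changes probabilities by $O(N^{-10})$. Thus Eq. 4 holds uniformly in these $n$, with an additional error $O(N^{-10})$.

Next, we show that the weights equilibrate one distance scale at a time. Let $\ell_1<\dots<\ell_p$ be the distinct distances between atoms. On $L^2(\nu)$, let $\Pi_q$ be the conditional expectation given the classes of $\sim$ for $\ell=\ell_q$, and let $\Pi_{p+1}$ be the mean. Note that $\Pi_1=I$. With the same relation $\sim$, define
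$$(\mathsf L_qf)(j)=\sum_{k\not\sim j,\ |c_k-c_j|=\ell_q}(w_k/w_j)^{\beta/2}\big(f(j)-f(k)\big).$$
Since $\nu_j(w_k/w_j)^{\beta/2}$ is symmetric in $j,k$, this operator is self-adjoint and nonnegative. It annihilates the range of $\Pi_{q+1}$, and its quadratic form is positive definite on the range of $\Pi_q-\Pi_{q+1}$.

Put $f_n(j)=\mathbb P(J_n=j)/\nu_j$ and $\kappa_n=\kappa_{\ell_q}(\sigma_n)$. Summing Eq. 4 over the flows into and out of each class gives
$$\Pi_q(f_{n+1}-f_n)=-\kappa_n\big(\Pi_q\mathsf L_qf_n+o(1)\big)+O(N^{-10}).\tag{3}$$
We claim that $f_n-\Pi_qf_n\to0$ uniformly for $\sigma_n\in[1/L,2^{-q}L^{-1/4}]$. This is trivial for $q=1$. If it holds for $q$, then on that range $g_n=(\Pi_q-\Pi_{q+1})f_n$ satisfies
$$\|g_{n+1}\|\le(1-c\kappa_n)\|g_n\|+o(\kappa_n)+O(N^{-10}).$$
While $\sigma_n$ falls from $2^{-q}L^{-1/4}$ to half that value, the sampler takes at least $N^{1/3}$ steps, each with $\kappa_n\ge e^{-C\sqrt L}$. The sum of these rates diverges. So $g_n\to0$ uniformly on the rest of the range, which proves the claim for $q+1$.

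The case $q=p+1$ gives $\mathbb P(J_n=j)\to\nu_j$ at the last $n$ with $\sigma_n\ge1/L$. Fix a small $\delta>0$. By Lemma 1, $Y_n$ is within $\delta$ of $c_{J_n}$ with probability tending to one. All later noise increments are $O(L^{-1/3})$, and $D_\sigma=c_j+o(1)$ near $c_j$. Each later transition therefore maps the $\delta$-ball around $c_j$ into the ball of radius $\lambda\delta+o(1)<\delta$. The output is $c_{J_n}+o(1)$. ∎

*Proof of (ii).* The iterates are centered isotropic Gaussians. Write their variance as $(1+\sigma^2)u$. An Euler step multiplies $u$ by $\cos^2(\arctan\sigma_i-\arctan\sigma_{i+1})$, and the product of all these factors tends to one. With $\gamma=\sigma^2/(1+\sigma^2)$, a Langevin step maps $u$ to $(1-a\gamma)^2u+b^2\gamma$. This is a contraction by $(1-a\gamma)^2$ toward $b^2/(2a-a^2\gamma)$, so $u$ stays bounded. For every $\gamma_*>0$, the sum of $\gamma$ over the steps with $\gamma\le\gamma_*$ diverges. Hence the final value of $u$ tends to $b^2/(2a)$. ∎

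**Lemma 1 (Jump Rates).** *Consider a process adapted to $(\mathcal F_i)$, with $Y_0$ deterministic, such that*
$$Y_{i+1}=\lambda Y_i+aD_\sigma(Y_i)+b\sigma z_i+e_i,\qquad|e_i|\le\sigma^4,\qquad0\le i\le n.$$
*Here $z_i$ is standard Gaussian, $\mathcal F_{i+1}$-measurable and independent of $\mathcal F_i$, and $n\ge\sigma^{-4}(1+\Phi(Y_0))$. Let $J_i$ be adapted labels with $\omega_{J_i}(Y_i)\ge e^{-\sigma}\max_j\omega_j(Y_i)$. Fix $\ell>0$. As $\sigma\to0$, uniformly over such processes, $\Phi(Y_n)\to0$ in probability and, for $j\not\sim k$,*
$$\mathbb P(J_n=j,J_{n+1}=k)=\kappa_\ell(\sigma)\Big[\mathbf 1_{\{|c_j-c_k|=\ell\}}(w_k/w_j)^{\beta/2}\,\mathbb P(J_n=j)+o(1)\Big].\tag{4}$$

*Proof.* Write $\kappa=\kappa_\ell(\sigma)$.

*Step 1: an energy identity.* For any $y,y'$, with $D=D_\sigma(y)$, expanding the squares gives
$$b^{-2}|y'-\lambda y-aD|^2=\beta\sum_j\omega_j(y)\big(|y'-c_j|^2-|y-c_j|^2\big)+b^{-2}|y-\lambda y'-aD|^2.$$
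Since $ue^{-u/2\sigma^2}\le\sigma^2$ for $u\ge0$, we have $\sum_j\omega_j(y)|y-c_j|^2=\Phi(y)+O(\sigma^2)$. Therefore
$$b^{-2}|Y_{i+1}-\lambda Y_i-aD_\sigma(Y_i)|^2=\beta\Phi(Y_{i+1})-\beta\Phi(Y_i)+R_i+O(\sigma^2),\tag{5}$$
where
$$R_i=\beta\sum_j\omega_j(Y_i)\big(|Y_{i+1}-c_j|^2-\Phi(Y_{i+1})\big)+b^{-2}|Y_i-\lambda Y_{i+1}-aD_\sigma(Y_i)|^2\ge0.$$
The left side of Eq. 5 is at most $\sigma^2((1+\sigma)|z_i|^2+1)$.

*Step 2: an exponential moment.* Fix $\theta\in(0,1)$ and $\delta>0$, and let $V=\exp(\theta\beta\Phi/2\sigma^2)$. For small $\sigma$, Eq. 5 gives
$$V(Y_{i+1})\le CV(Y_i)\,e^{(1+\theta)|z_i|^2/4}\,e^{-\theta R_i/2\sigma^2}.$$
On $\{\Phi(Y_i)\ge\delta\}$, the ratio $R_i/\sigma^2$ tends to infinity in conditional probability, uniformly. There are two cases.

- If $|Y_i-D_\sigma(Y_i)|\ge\sqrt\delta/2$, this follows from
$$Y_i-\lambda Y_{i+1}-aD_\sigma(Y_i)=(1-\lambda^2)(Y_i-D_\sigma(Y_i))-\lambda(b\sigma z_i+e_i).$$
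- Otherwise $D_\sigma(Y_i)$ is at least $\sqrt\delta/2$ from every atom, so two weights $\omega_j,\omega_k$ exceed some $c(\delta)$. Then $R_i\ge c\,\big||Y_{i+1}-c_j|^2-|Y_{i+1}-c_k|^2\big|$. This difference is within $O(\sigma^4)$ of a conditionally Gaussian variable with standard deviation of order $\sigma$.

Since $e^{(1+\theta)|z_i|^2/4}$ is integrable, for small $\sigma$ we obtain
$$\mathbb E[V(Y_{i+1})\mid\mathcal F_i]\le\tfrac12V(Y_i)+Ce^{\beta\delta/2\sigma^2}.$$
As $\delta$ is arbitrary, $\mathbb EV(Y_i)\le e^{o(\sigma^{-2})}$ for $i\ge n/2$. In particular, $\Phi(Y_i)\to0$ in probability.

Let $S=\lceil1/\sigma\rceil$. For $3n/4\le m\le n$, put
$$\mathcal E_m=\beta\Phi(Y_{m-S})+\sigma^2\sum_{i=m-S}^m|z_i|^2.$$
By independence, $\mathbb Ee^{\theta\mathcal E_m/2\sigma^2}\le e^{o(\sigma^{-2})}$. Taking $\theta$ near one, we get for every fixed $\delta>0$
$$\mathbb P(\mathcal E_m>\beta\ell^2/4+\delta)=o(\kappa).\tag{6}$$

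*Step 3: the shape of a jump.* We use one geometric fact. If $j\not\sim k$ and $|c_j-c_k|=\ell$, every other atom is farther than $\ell/2$ from their midpoint. Otherwise it would be at distance less than $\ell$ from both.

Let $g_j(y)=\min_{l\ne j}(|y-c_l|^2-|y-c_j|^2)$. This function is concave and Lipschitz, and $g_j(c_j)\ge\ell_1^2$. Put $\gamma=a\ell_1^2/2$. Call $k$ *competitive* at $y$ if $\omega_k(y)\ge e^{-2}\max_l\omega_l(y)$. Fix $\varepsilon\in(0,1)$, and let $B_m$ be the event that $\omega_l(Y_m)\ge e^{-\varepsilon}\omega_{J_m}(Y_m)$ for some $l\not\sim J_m$.

We claim the following for sufficiently small $\delta$ and $\sigma$. Suppose that $\mathcal E_m\le\beta\ell^2/4+\delta$, that $B_m$ fails, that $J_m=j$, and that some $k\not\sim j$ is competitive at $Y_{m+1}$. Then:

- $|c_j-c_k|=\ell$;
- no third index is competitive at $Y_{m+1}$;
- $g_j(Y_i)\ge\gamma$ for $m-S\le i\le m$.

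Consider a sequence of counterexamples with $\delta,\sigma\to0$ and with $j,k$ fixed. Summing Eq. 5 gives
$$\beta\Phi(Y_m)+\sum_{i=m-S}^{m-1}R_i+b^{-2}|Y_{m+1}-\lambda Y_m-aD_\sigma(Y_m)|^2\le\beta\ell^2/4+o(1).\tag{7}$$
Pass to a subsequence on which $(Y_m,Y_{m+1},\omega(Y_m))\to(y,y',\omega)$, and put $D=\sum_l\omega_lc_l$. Then $\omega$ is supported on the atoms nearest to $y$, its largest entry is $\omega_j$, and $c_k$ is an atom nearest to $y'$.

Suppose that $\omega_l>0$ for some $l\not\sim j$. Then $\Phi(y)\ge|c_j-c_l|^2/4\ge\ell^2/4$. Eq. 7 forces $|c_j-c_l|=\ell$, $y=(c_j+c_l)/2$ and $y'=\lambda y+aD$. By the geometric fact, $\omega$ is supported on $\{j,l\}$, and $\omega_l\le e^{-\varepsilon}\omega_j$ because $B_m$ fails. So $y'$ lies on the segment $(y,c_j]$, where $c_j$ is the unique nearest atom. This is a contradiction.

Hence $\omega$ is supported on the class of $j$. Applying Eq. 5 to the last term of Eq. 7 gives
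$$\beta\sum_l\omega_l|y'-c_l|^2+b^{-2}|y-\lambda y'-aD|^2+\limsup\sum_{i=m-S}^{m-1}R_i\le\beta\ell^2/4.$$
For $l\sim j$ we have $|y'-c_l|\ge|c_l-c_k|/2\ge\ell/2$. Equality throughout requires $|c_l-c_k|=\ell$ and $y'=(c_l+c_k)/2$. It follows that
$$|c_j-c_k|=\ell,\qquad y'=\tfrac12(c_j+c_k),\qquad\omega_j=1,\qquad y=\lambda y'+ac_j,\qquad\sum_{i=m-S}^{m-1}R_i\to0.$$
The geometric fact excludes a third competitive index, and concavity gives $g_j(y)\ge2\gamma$.

Finally, if $i<m$ and $g_j(Y_{i+1})\ge\gamma$, then $R_i\ge\beta\gamma(1-\omega_j(Y_i))$. Thus $Y_i=\lambda Y_{i+1}+ac_j+o(1)$ uniformly in $i$, and $g_j(Y_i)\ge2\gamma-o(1)$. Backward induction gives the third conclusion, and the claim follows.

*Step 4: the prefactor.* In the situation of the claim, $D_\sigma(Y_i)$ is exponentially close to $c_j$ throughout the window. So $J_{m-S}=j$ and
$$Y_{m+1}=c_j+\Xi+O(\sigma^4),\qquad\Xi=b\sigma\sum_{i=m-S}^m\lambda^{m-i}z_i.$$
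The Gaussian vector $\Xi$ is independent of $\mathcal F_{m-S}$ and has covariance $(1-\lambda^{2S+2})\sigma^2I/\beta$. Put
$$u=\langle\Xi,c_k-c_j\rangle/\ell,\qquad\Gamma=\log(w_k/w_j)+\ell(u-\ell/2)/\sigma^2.$$
Then $\log(\omega_k/\omega_j)(Y_{m+1})=\Gamma+O(\sigma^2)$. Gaussian tail asymptotics give, locally uniformly in $r$,
$$\mathbb P(\Gamma>r)/\kappa\to(w_k/w_j)^{\beta/2}e^{-\beta r/2}.\tag{8}$$

On $B_{m+1}\setminus B_m$, two inequivalent indices are competitive at $Y_{m+1}$, and one of them is inequivalent to $J_m$. Outside the event in Eq. 6, the claim applies and forces $|\Gamma|\le2\varepsilon$. Also $\mathbb P(B_{m+1}\mid\mathcal F_m)\le C\sigma$, because $B_{m+1}$ confines $Y_{m+1}$ to finitely many slabs of width $O(\sigma^2)$. Therefore
$$\mathbb P(B_{m+1})\le C\sigma\,\mathbb P(B_m)+(C\varepsilon+o(1))\kappa.$$
Iterating from $m=\lceil3n/4\rceil$ gives $\mathbb P(B_n)\le(C\varepsilon+o(1))\kappa$.

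Now take $m=n$. In the situation of the claim, $J_{n+1}=k$ forces $\Gamma\ge-2\sigma$. Since $\varepsilon$ is arbitrary, Eqs. 6 and 8 give the upper bound in Eq. 4, with $\mathbb P(J_{n-S}=j)$ on the right.

For the lower bound, let $|c_j-c_k|=\ell$. Condition on the independent events $\{|Y_{n-S}-c_j|\le\delta\}$ and $\{\Gamma>2\sigma\}$. Then $u\to\ell/2$ in probability. Gaussian regression on $u$ gives
$$b\sigma\sum_{r=n-S}^{i-1}\lambda^{i-1-r}z_r=\tfrac12\lambda^{n+1-i}(c_k-c_j)+o_{\mathbb P}(1),\qquad n-S\le i\le n+1.$$
The error is uniform in $i$, since the $O(S)$ residuals are independent of $u$ and have variance $O(\sigma^2)$. The points $c_j+\frac12\lambda^r(c_k-c_j)$ with $r\ge1$ have $g_j\ge2\gamma$. For small $\delta$, forward induction therefore gives $g_j(Y_i)\ge\gamma$ for $n-S\le i\le n$, with conditional probability tending to one. In that case $J_n=j$ and $Y_{n+1}=c_j+\Xi+O(\sigma^4)$ is near the midpoint, so $J_{n+1}=k$. This proves the lower bound, with $\mathbb P(|Y_{n-S}-c_j|\le\delta)$ on the right.

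By Step 2, $Y_{n-S}$ is within $\delta$ of some atom with probability tending to one. It stays there throughout the window, because $\sigma\max_{n-S\le i\le n}|z_i|\to0$ in probability. Both probabilities on the right thus equal $\mathbb P(J_n=j)+o(1)$. ∎

### A.2 Proof of Theorem 4

All constants here are universal. Put $\varepsilon=\eta\sqrt d$. Let $\mathbb E_y$ denote the posterior expectation given $X+\sigma\xi=y$, and write $\bar\xi=\mathbb E_y\xi$. Then $\sigma s_\sigma=-\bar\xi$ and $\sigma^2\nabla s_\sigma=\mathrm{Cov}_y(\xi)-I$. Define
$$q_\sigma=\sigma^2\big(\tfrac12|s_\sigma|^2+\Delta\log\pi_\sigma\big)=\mathbb E_y|\xi|^2-\tfrac12|\bar\xi|^2-d,$$
$$\hat q_\sigma=q_\sigma-\int q_\sigma\,d\pi_\sigma,\qquad\tilde\pi_\sigma=\big(1+\tfrac{\eta^2}4\hat q_\sigma\big)\pi_\sigma.$$
We have $\hat q_\sigma\ge-d$, and Jensen's inequality gives $\|\hat q_\sigma\|_{L^r(\pi_\sigma)}\le C_rd$. For small $\varepsilon$, it follows that $\tilde\pi_\sigma$ is a probability density with
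$$\tilde\pi_\sigma\ge\tfrac12\pi_\sigma,\qquad\mathrm{TV}(\tilde\pi_\sigma,\pi_\sigma)\le C\varepsilon^2,\qquad\int|f|\,d\tilde\pi_\sigma\le2\|f\|_{L^2(\pi_\sigma)}.\tag{9}$$

*Proof.* We may assume that $\varepsilon$ is small and that $\Sigma:=n\varepsilon^{10}+\eta^4d^3H\le1$, since otherwise the bound is trivial. Let $T_i$ be the Euler map of Eq. 1, and let $M_i(y)=y+a\sigma_i^2s_{\sigma_i}(y)$. Let $\Psi_i$ be the exact ODE flow, which transports $\pi_{\sigma_i}$ to $\pi_{\sigma_{i+1}}$.

We first control the predictor. Along the ODE $dy/d\sigma=\bar\xi$, differentiating the posterior gives, for every polynomial $P$,
$$\sigma\frac d{d\sigma}\mathbb E_yP(\xi)=\mathbb E_y\langle\nabla P(\xi),\bar\xi-\xi\rangle+\mathrm{Cov}_y\big(P(\xi),\langle\xi,\xi-\bar\xi\rangle\big).$$
When $y\sim\pi_\sigma$, the vector $\xi$ is standard Gaussian. Hölder's and Jensen's inequalities then give $\|\sigma\,d^2y/d\sigma^2\|_{L^4}\le Cd^{3/2}$ and $\|\sigma\,d\hat q_\sigma/d\sigma\|_{L^1}\le Cd^2$. Integrating over one step,
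$$\|T_i-\Psi_i\|_{L^4(\pi_{\sigma_i})}\le C\sigma_ih_i^2d^{3/2},\qquad\mathrm{TV}(\Psi_{i\#}\tilde\pi_{\sigma_i},\tilde\pi_{\sigma_{i+1}})\le C\eta^2d^2h_i.\tag{10}$$

Next, we need local Lipschitz bounds. Call $y$ *regular* at scale $\sigma$ if $\mathbb E_ye^{2\eta|\xi|}\le2$. Irregular points have $\pi_\sigma$-measure at most $\mathbb E(e^{2\eta|\xi|}-1)^{20}\le C\varepsilon^{20}$, and hence $\tilde\pi_\sigma$-measure at most $C\varepsilon^{10}$. The posterior at $y+\sigma u$ is the posterior at $y$ tilted by $e^{-\langle u,\xi\rangle}$. For regular $y$ and $|u|\le\eta$, this gives
$$\|\mathrm{Cov}_{y+\sigma u}(\xi)\|\le2\,\mathbb E_y\big[|\xi|^2e^{\eta|\xi|}\big]\le C/\eta^2.$$
Since $h_i,a\le\eta^2$, both $T_i$ and $M_i$ are $C$-Lipschitz on the ball of radius $\eta\sigma_i$ around a regular point.

We now build a comparison process. Start from $Z_0=A_0\sim\tilde\pi_{\sigma_0}$ and repeat the following:

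1. Draw $B_{i+1}\sim\tilde\pi_{\sigma_{i+1}}$, maximally coupled with $\Psi_i(A_i)$.
2. Set $Z_{i+1}=M_{i+1}(B_{i+1})+\eta\sigma_{i+1}z_i$ with a fresh Gaussian $z_i$.
3. Draw $A_{i+1}\sim\tilde\pi_{\sigma_{i+1}}$, coupled with $Z_{i+1}$ optimally for $W_2$.

Then $(Z_i)$ obeys Eqs. 1–2 with $z_i$ replaced by $z_i+u_i$, where
$$u_i=\frac{M_{i+1}(B_{i+1})-M_{i+1}(T_i(Z_i))}{\eta\sigma_{i+1}}$$
is determined before $z_i$ is drawn. Put
$$r_i=\frac{|Z_i-A_i|+|T_i(A_i)-\Psi_i(A_i)|}{\eta\sigma_i}.$$
Lemma 2 below and Eqs. 9–10 give $\mathbb Er_i^2\le C(\varepsilon^{10}+h_i^4d^3/\eta^2)$. Hence $\sum_i\mathbb Er_i^2\le C\Sigma$.

Let $\mathcal G_i$ be the event that $B_{i+1}=\Psi_i(A_i)$, that $A_i$ and $B_{i+1}$ are regular, and that $r_i$ is below a small universal constant. On $\mathcal G_i$, the two Lipschitz bounds give $|u_i|\le Cr_i$. Moreover, $\sum_i\mathbb P(\mathcal G_i^c)\le C(\eta^2d^2H+\Sigma)$.

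By Lemma 5, the law of $Z_n$ is within $C(\eta^2d^2H+\sqrt\Sigma)$ in total variation of the rollout started from $\tilde\pi_{\sigma_0}$. By Eq. 9, changing the start to $\pi_{\sigma_0}$ costs $C\varepsilon^2$. Finally, $Z_n\sim\tilde\pi_{\sigma_n}K$ with $K$ as in Lemma 2, and that lemma puts this law within $C\varepsilon^2$ of $\pi_{\sigma_n}$. Since $\sqrt\Sigma\le\sqrt n\,\varepsilon^5+\eta^2d^{3/2}\sqrt H$, the theorem follows. ∎

**Lemma 2 (Nearly Invariant Density).** *Let $K$ be the kernel $y\mapsto y+a\sigma^2s_\sigma(y)+\eta\sigma z$. If $\varepsilon$ is below a universal constant, then*
$$W_2(\tilde\pi_\sigma K,\tilde\pi_\sigma)\le C\eta\sigma\varepsilon^5,\qquad\mathrm{TV}(\tilde\pi_\sigma K,\pi_\sigma)\le C\varepsilon^2.$$

*Proof.* By scaling we take $\sigma=1$ and drop it from the notation. Let $f\in C_c^\infty$. In the notation of Appx. A.4,
$$Kf=f+a\mathcal Lf+a^2\mathcal A_2f+O_f\big(a^3(1+|s|)^3\big).$$
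Integrate against $\tilde\pi=(1+\frac a2\hat q)\pi$. The term of order $a$ vanishes, and the two terms of order $a^2$ cancel by Lemma 4. Thus
$$\int(Kf-f)\,d\tilde\pi=O_{f,d}(\eta^6)\qquad(\eta\to0).\tag{11}$$

We next write the left side as a flux. From $y$, the increment $\eta z$ has density $\exp(\frac\eta2\langle z,s(y)\rangle-\frac{\eta^2}8|s(y)|^2)$ relative to a standard Gaussian $z$. Write $f(y+\eta z)-f(y)=\eta\int_0^1\langle\nabla f(y+\theta\eta z),z\rangle\,d\theta$ and substitute $x=y+\theta\eta z$. For independent $x\sim\pi$, $z\sim\mathcal N(0,I)$ and $\theta\sim\mathrm{Unif}[0,1]$, we get
$$\int(Kf-f)\,d\tilde\pi=\eta\,\mathbb E\big[\langle\nabla f(x),z\rangle F(\eta)\big],\tag{12}$$
where, with $y=x-\theta\zeta z$,
$$F(\zeta)=\frac{\pi(y)}{\pi(x)}\Big(1+\frac{\zeta^2}4\hat q(y)\Big)\exp\Big(\frac\zeta2\,z\cdot s(y)-\frac{\zeta^2}8\,s(y)\cdot s(y)\Big).$$

We bound $F$ for complex $\zeta$, with the dot product extended bilinearly. Let
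$$\Lambda=\sqrt d+|z|+|\xi|+|\langle z,\xi\rangle|,\qquad M(x,z)=\inf\{m>0:\mathbb E_xe^{\Lambda/m}\le2\}.$$
Unconditionally, $z$ and $\xi$ are independent standard Gaussians, so $\mathbb Ee^{\Lambda/(C\sqrt d)}\le2$. Jensen's and Markov's inequalities give $\mathbb P(M>uC\sqrt d)\le2^{1-u}$ for $u\ge1$. Hence $\|M\|_{L^r}\le C_r\sqrt d$.

Put $E=\exp(\theta\zeta\langle z,\xi\rangle-\theta^2\zeta^2|z|^2/2)$ and $\xi'=\xi-\theta\zeta z$. The density $\pi$ is entire, and
$$\frac{\pi(y)}{\pi(x)}=\mathbb E_xE,\qquad\frac{\nabla\pi(y)}{\pi(x)}=-\mathbb E_x[\xi'E],\qquad\frac{\Delta\pi(y)}{\pi(x)}=\mathbb E_x[(\xi'\cdot\xi'-d)E].$$
For $|\zeta|\le c/M$, the first ratio is within $1/2$ of one. On this disc, $s(y)$ and $z\cdot s(y)$ are therefore $O(M)$, and $\hat q(y)=O(M^2)$. So $F$ is holomorphic and bounded by $C$ there.

Let $P$ be the Taylor polynomial of $F$ of degree four at zero. Cauchy's estimates, applied separately for $\eta M\le c/2$ and $\eta M>c/2$, give
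$$|F(\eta)-P(\eta)|\le C(\eta M)^5(1+F(\eta)).$$
We also have $\mathbb EF(\eta)^4\le C$. To see this, write $F(\eta)=rG$ with $r=\pi(y)/\pi(x)$, so that $\mathbb EF^4\le(\mathbb Er^7\cdot\mathbb ErG^8)^{1/2}$. Jensen's inequality gives $\mathbb Er^7\le\mathbb Ee^{7\theta\eta\langle z,\xi\rangle}\le C$. Changing variables back to $y$ gives
$$\mathbb ErG^8=\int(1+\eta^2\hat q/4)^8e^{7\eta^2|s|^2}d\pi\le C.$$
Consequently $\|F(\eta)-P(\eta)\|_{L^2}\le C\varepsilon^5$.

Now $\eta\,\mathbb E[\langle\nabla f(x),z\rangle P(\eta)]$ is a polynomial in $\eta$ of degree at most five. By Eqs. 11–12 it is $O(\eta^6)$, so it vanishes identically. Therefore
$$\int(Kf-f)\,d\tilde\pi=\int\langle\nabla f,\psi\rangle\,d\pi,\qquad\psi(x)=\eta\,\mathbb E_{z,\theta}\big[z\,(F(\eta)-P(\eta))\big].$$
Bessel's inequality gives $\|\psi\|_{L^2(\pi)}\le C\eta\varepsilon^5$.

We conclude as in Peyre (2018). The curve $\rho_\tau=(1-\tau)\tilde\pi+\tau\tilde\pi K$ solves the continuity equation with velocity $\psi\pi/\rho_\tau$. Since $\rho_\tau\ge(1-\tau)\pi/2$, this velocity has $L^2(\rho_\tau)$ norm at most $\sqrt{2/(1-\tau)}\,\|\psi\|_{L^2(\pi)}$. The $W_2$ distance between the endpoints is at most the time integral of that norm (Ambrosio et al., 2005, Theorem 8.3.1). This proves the first bound.

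For the second bound, Eq. 9 lets us replace $\tilde\pi K$ by $\pi K$. We have $(\pi K)(x)/\pi(x)=\mathbb E_zF_0(\eta)$, where $F_0$ is $F$ with $\theta=1$ and without the factor containing $\hat q$. The same estimates give $\|F_0(\eta)-1-\eta F_0'(0)\|_{L^1}\le C\varepsilon^2$. The term $F_0'(0)=-\frac12\langle z,s(x)\rangle$ has mean zero in $z$, so $\mathrm{TV}(\pi K,\pi)\le C\varepsilon^2$. ∎

### A.3 Proof of Theorem 5

Constants here depend only on the endpoints, and $\sigma$ ranges between them. It suffices to treat $d=1$, since the other coordinates can be given point-mass data. Let $\langle\cdot\rangle$ denote the average over a period $2\pi$. For a small constant $\delta>0$, put
$$\rho_\sigma(y)=1-\delta\big(e^{-\sigma^2/2}\sin y+e^{-2\sigma^2}\sin2y\big),\qquad u=\rho_\sigma'/\rho_\sigma,\qquad k_\sigma=1/\langle1/\rho_\sigma\rangle.$$
Let $\mathcal Lf=f''+uf'=(\rho_\sigma f')'/\rho_\sigma$. For periodic $f$, the equation $\mathcal L\chi=f$ has a periodic solution exactly when $\langle\rho_\sigma f\rangle=0$. We always take the mean-zero solution, which is smooth in $(\sigma,y)$ when $f$ is.

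*Proof.* First take $\mu=\delta_0$. Then $Y_n/\sigma_n$ is a centered Gaussian with variance $1+\frac a{2-a}(1-(1-a)^{2n})$. Since $2na\ge\sum_ih_i\ge1-\sigma_n/\sigma_0$, the error is at least $ca$. This proves the theorem when $na^3\le1$. When $na^3>1$, it remains to find data with error at least $c\min\{1,\sqrt{na^5}\}-Ca$.

Put $R=\max\{\sqrt{na},na^3\}$, so that
$$1/R\le a,\qquad na/R^2\le1,\qquad na^3/R=\min\{1,\sqrt{na^5}\}.$$
Let $\mu$ have density $\rho_0$ with respect to $\mathcal N(0,R^2)$. With $\vartheta=R^2/(R^2+\sigma^2)$, completing the square gives
$$\pi_\sigma(y)\propto e^{-y^2/2(R^2+\sigma^2)}\rho_{\sigma\sqrt\vartheta}(\vartheta y).$$
Writing $w=y/R$ and $g=-1-\sigma^2u'$, we obtain
$$s_\sigma(y)=u(y)+\frac{g(y)w}R+O\Big(\frac{1+w^2}{R^2}\Big),\qquad|s_\sigma(y)-u(y)|\le\frac{C(1+|w|)}R.\tag{13}$$

We use the corrector method of periodic homogenization (Pavliotis & Stuart, 2008). Let $\epsilon_i=a\sigma_i^2$, and let $\varphi^i$ be the function of Lemma 3 below at $(\sigma_i,\epsilon_i)$. Put
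$$W_i=\varphi^i(Y_i)/R=Y_i/R+O(1/R),\qquad\Delta_i=W_{i+1}-W_i.$$
Let $\mathbb E_i$ denote expectation given the path up to $Y_i$.

We first bound moments. By Lemma 3 and the second part of Eq. 13,
$$|\mathbb E_i\Delta_i|\le C\big(a^3/R+a/R^2+h_i/R\big)(1+|W_i|).$$
These coefficients have bounded sum. Also, $\Delta_i$ is a $C\sqrt a/R$-Lipschitz function of $z_i$. Burkholder's and Gronwall's inequalities therefore bound every moment of $W_i$ by a constant.

Write $O_*(x)$ for a term bounded by $Cx(1+|W_i|)^C$. Put $r_i=(a^4+h_i)/R+a^2/R^2$, so that $\sum_ir_i\le Ca$. The Euler step and the change from $\varphi^i$ to $\varphi^{i+1}$ contribute $O_*(h_i/R)$ to $\Delta_i$. For the Langevin step we use Lemma 3, Eq. 13 and Taylor's formula. Since $h_i\le2a$ and $1/R\le a$, this yields
$$\mathbb E_i\Delta_i=\frac{\epsilon_i^3v_{\sigma_i}}R+\frac{\epsilon_i}{R^2}(g\varphi_0')(Y_i)\,W_i+O_*(r_i),$$
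$$\mathbb E_i\Delta_i^2=\frac{2\epsilon_i}{R^2}\varphi_0'(Y_i)^2+O_*(r_i),\qquad\mathbb E_i|\Delta_i|^3=O_*(r_i).\tag{14}$$
Here and below, periodic functions of $Y_i$ are taken at scale $\sigma_i$.

Next, we average out the periodic coefficients. Let $f$ be smooth and periodic with $\langle\rho_\sigma f\rangle=0$. Let $V_i$ be uniformly bounded in $C^2$, with $\|V_{i+1}-V_i\|_\infty\le Ca/R^2$. Solving $\mathcal L\chi=f$ and expanding, we get
$$\mathbb E_i[\chi(Y_{i+1})V_{i+1}(W_{i+1})]-\chi(Y_i)V_i(W_i)=\epsilon_if(Y_i)V_i(W_i)+O_*(h_i+a^2+a/R).$$
The left side telescopes in expectation. Dividing by $R^2$,
$$\sum_i\frac{\epsilon_i}{R^2}\,\mathbb E[f(Y_i)V_i(W_i)]=O(a).\tag{15}$$

Finally, we choose a test function. The function $U(\tau,w)=\mathrm{erf}\big(w/\sqrt{2(e^{2\tau}-1)}\big)$ solves $\partial_\tau U=U''-wU'$. Put $U_i=U(\tau_i,\cdot)$, where
$$\tau_i=1+R^{-2}\sum_{j=i}^{n-1}\epsilon_jk_{\sigma_j}\in[1,C].$$
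By Eq. 14, $\mathbb E[U_{i+1}(W_{i+1})-U_i(W_i)]$ equals
$$\frac{\epsilon_i^3v_{\sigma_i}}R\,\mathbb EU_i'(W_i)+\frac{\epsilon_i}{R^2}\,\mathbb E\Big[(g\varphi_0'+k_{\sigma_i})(Y_i)\,W_iU_i'(W_i)+(\varphi_0'^{\,2}-k_{\sigma_i})(Y_i)\,U_i''(W_i)\Big]+O(r_i).$$
We have $\langle\rho_\sigma\rangle=1$, $\langle\rho_\sigma g\varphi_0'\rangle=-k_\sigma$ and $\langle\rho_\sigma\varphi_0'^{\,2}\rangle=k_\sigma$. So Eq. 15 applies to both terms in the bracket. Since $U_i'>0$ and the moments of $W_i$ are bounded, $\mathbb EU_i'(W_i)\ge c$. Summing over $i$ gives
$$\mathbb EU_n(Y_n/R)-\mathbb EU_0(Y_0/R)\ge c\,na^3/R-Ca.$$

On the other hand, $\int U_i(y/R)\,\pi_\sigma(dy)=O(1/R)$. Indeed, replacing $\pi_\sigma$ by $\mu$ costs $O(1/R)$. The constant term of $\rho_0$ contributes zero because $U_i$ is odd, and each sine contributes $O(1/R)$ after one integration by parts. Apply this at both endpoints. Since $|U_n|\le1$, the total variation error is at least $c\,na^3/R-Ca$, as required. ∎

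**Lemma 3 (Drift on a Periodic Texture).** *There is $\varphi=\varphi_0+\epsilon\varphi_1+\epsilon^2\varphi_2$, with $\varphi_0'=k_\sigma/\rho_\sigma$ and with $\varphi_0-y$, $\varphi_1$, $\varphi_2$ periodic in $y$ and smooth in $(\sigma,y)$, such that*
$$\mathbb E\,\varphi\big(y+\epsilon u(y)+\sqrt{2\epsilon}\,z\big)-\varphi(y)=\epsilon^3v_\sigma+O(\epsilon^4),\qquad v_\sigma=-\frac{k_\sigma}6\langle u\,u'^2\rangle.$$
*If $\delta$ is small enough, $v_\sigma$ is bounded below by a positive constant.*

*Proof.* Drop the subscript $\sigma$, and use the operators $\mathcal A_j$ of Appx. A.4 with $p=\rho$. We have $\mathcal L\varphi_0=0$ and $\langle\varphi_0'\rangle=1$. It remains to solve
$$\mathcal L\varphi_1=-\mathcal A_2\varphi_0,\qquad\mathcal L\varphi_2=v-\mathcal A_3\varphi_0-\mathcal A_2\varphi_1.$$
Write $\varphi_0^{(j+1)}=kB_j/\rho$, so that $B_{j+1}=B_j'-uB_j$. Then
$$B_1=-u,\quad B_2=u^2-u',\quad B_3=-u^3+3uu'-u'',\quad B_4=u^4-6u^2u'+3u'^2+4uu''-u'''.$$
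Substitution gives
$$\rho\mathcal A_2\varphi_0=\frac k2(uu'-u''),\qquad\rho\mathcal A_3\varphi_0=\frac k6\big(B_4'-4u^3u'+6uu'^2+5u^2u''-2uu'''\big).$$
The first expression has mean zero, so $\varphi_1$ exists.

Put $I=\langle uu'^2\rangle$. Integration by parts gives $\langle u^2u''\rangle=-2I$ and $\langle uu'''\rangle=0$. Hence $\langle\rho\mathcal A_3\varphi_0\rangle=-\frac23kI$. By Lemma 4,
$$\langle\rho\mathcal A_2\varphi_1\rangle=-\tfrac12\big\langle(\tfrac12u^2+u')\rho\mathcal L\varphi_1\big\rangle=\frac k4\big\langle(\tfrac12u^2+u')(uu'-u'')\big\rangle=\frac k2I.$$
So $\varphi_2$ exists exactly when $v=-kI/6$.

Finally, $u=-\delta(e^{-\sigma^2/2}\cos y+2e^{-2\sigma^2}\cos2y)+O(\delta^2)$ in $C^1$. This gives $I=-\frac32\delta^3e^{-3\sigma^2}+O(\delta^4)$, and hence $v=\frac14\delta^3e^{-3\sigma^2}+O(\delta^4)$. ∎

### A.4 Auxiliary Lemmas

Let $p$ be smooth and positive, and let $s=\nabla\log p$. Write $\mathcal A_jf(y)$ for the coefficient of $\epsilon^j$ in the expansion of $\mathbb Ef(y+\epsilon s(y)+\sqrt{2\epsilon}z)$. Thus $\mathcal A_j=(s\cdot\nabla+\Delta)^j/j!$ with $s$ frozen at $y$, and $\mathcal L=\mathcal A_1$ is the Langevin generator. The next identity is the bias formula of Guo et al. (2026).

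**Lemma 4 (Leading Bias).** *Let $Q=\frac12|s|^2+\Delta\log p$. For smooth compactly supported $f$, or over one period when $p$ and $f$ are periodic,*
$$\int p\,\mathcal A_2f=\frac12\int p\,\langle\nabla Q,\nabla f\rangle=-\frac12\int p\,Q\,\mathcal Lf.$$

*Proof.* We have $\mathcal A_2f=\frac12s^\top\nabla^2f\,s+s\cdot\nabla\Delta f+\frac12\Delta^2f$. Against $p$, the last two terms integrate to $-\frac12\int\nabla^2p:\nabla^2f$. Since $\nabla^2p=p(\nabla s+ss^\top)$, the total is $-\frac12\int p\,\nabla s:\nabla^2f$. Now integrate by parts, using $\mathrm{div}(p\nabla s)=p\nabla Q$ and then $\mathrm{div}(p\nabla f)=p\mathcal Lf$. ∎

**Lemma 5 (Predictable Gaussian Shifts).** *Let $z_i$ be standard Gaussian, $\mathcal F_{i+1}$-measurable and independent of $\mathcal F_i$. Let $u_i$ and $\mathcal G_i$ be $\mathcal F_i$-measurable, and let $Z_0$ be $\mathcal F_0$-measurable. The total variation distance between the laws of $(Z_0,(z_i+u_i)_{i<n})$ and $(Z_0,(z_i)_{i<n})$ is at most*
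$$\sum_i\mathbb P(\mathcal G_i^c)+\frac12\Big(\sum_i\mathbb E\big[|u_i|^2\mathbf 1_{\mathcal G_i}\big]\Big)^{1/2}.$$

*Proof.* Replacing $u_i$ by $u_i\mathbf 1_{\mathcal G_i}$ costs at most the first sum. Given $Z_0$ and the earlier shifted vectors, the next shifted vector is then a mixture of the laws $\mathcal N(u_i\mathbf 1_{\mathcal G_i},I)$. By the chain rule and convexity, the relative entropy is at most $\frac12\sum_i\mathbb E[|u_i|^2\mathbf 1_{\mathcal G_i}]$. Pinsker's inequality finishes the proof. ∎
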